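# The Exact Round Complexity of Decentralized Least Squares with Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately a network of agents can minimize a sum of strongly convex quadratics in a given number of communication rounds. Each agent knows its own cost completely, computes without limit, and sends arbitrary bit strings. The standard multi-round lower bounds confine the agents to a linear span or to oracle access, and do not apply in this model. We show that these restrictions can be removed without any loss. For every fixed communication schedule, as the dimension $d$ grows, the minimax error with messages of between $\omega(d)$ and $o(d^2)$ bits converges to the error of the best linear method based on local gradient steps. Both the value and the threshold $d^2$ are sharp. For general smooth strongly convex costs, the same lower bound holds for messages of $e^{o(d)}$ bits. In particular, the optimal linear rate for two agents is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ among all such protocols, where $\kappa$ is the condition number.

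## I. Introduction

Decentralized optimization is a basic tool for learning from data held by different agents, with applications in statistical estimation [1] and federated learning [2]. Communication is often much slower than computation in these systems. Many algorithms therefore perform extensive *local training* between exchanges. A natural question is how many rounds local computation of any kind can save.

### A. Background on Decentralized Optimization

Local work may consist of proximal steps [1], corrected local solves [3], or several gradient steps [4]. Let $\kappa$ and $\chi$ be the condition numbers of the local costs and of the gossip matrix. Accelerated methods reach accuracy $\varepsilon$ in $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds [5], [6].

These methods are called optimal because of the lower bounds in [5], [7]. Those bounds assume that every vector formed by an agent lies in a span generated by prescribed local operations. Span assumptions remain in use in recent work [8]. Oracle lower bounds [9] avoid them, but only by hiding each cost from the agent who owns it.

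### B. Lower Bounds Without Structural Assumptions

An agent that holds its data can diagonalize its Hessian, sketch it, or send a compressed version of it [10]. The usual hard instances do not withstand such operations. In high dimension they can be described by a few vectors, which the agents can simply exchange.

Arjevani and Shamir [7] treated unrestricted protocols with a *single* round. They proved that $\Omega(d^2)$ bits are needed to improve substantially on a local solution, and they left the multi-round case open. The question is whether arbitrary local computation, with messages too short to carry a Hessian, can beat span methods.

### C. Overview of This Work

We answer this question in the negative in high dimension. Our contributions are the following.

- *Exact minimax error:* For quadratic costs and every schedule, including directed and time-varying ones, protocols with $o(d^2)$ bits per message cannot asymptotically improve on linear local training, even by a constant factor.
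- *Sharp bandwidth thresholds:* The optimal error is approached with $O(d)$ bits per message, and improving on it takes $\Theta(d^2)$ bits. For general smooth strongly convex costs, going below the same error takes $e^{\Theta(d)}$ bits.
- *Explicit rates:* The bound $\Omega(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ holds for unrestricted protocols. For two agents, Peaceman–Rachford splitting has exactly the optimal linear rate.

### D. Comparison with the State of the Art

Unrestricted protocols were first studied in [11]. The bounds in [12] are nearly linear in $d$ and do not capture the factor $\sqrt\kappa$. Bounds of order $d^2$ are known for linear systems and regression when the conditioning or the precision grows with $d$ [13]–[15]. All these results count total bits. At fixed conditioning and accuracy, $O(d)$ bits in total suffice, so a bound on total bits cannot limit the number of rounds when messages are longer than that. Table I summarizes the comparison.

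**Table I. Lower bounds for distributed strongly convex optimization.**

| Reference | Algorithms covered | Communication | Form of the bound |
|---|---|---|---|
| [5], [7] | Span methods | Any number of rounds | Rate, up to constants |
| [7] | All protocols | One round, $o(d^2)$ bits | Error, up to constants |
| [11]–[15] | All protocols | Rounds not counted | Total bits |
| This work, quadratic costs | All protocols | Any fixed schedule, $o(d^2)$ bits | Exact limiting error |
| This work, general costs | All protocols | Any fixed schedule, $e^{o(d)}$ bits | Same lower bound |

In the matrix–vector query model, reductions from general algorithms to Krylov methods appear in [16], [17]. Our result is a counterpart for communication. The proof tracks information about planted directions one step at a time, as in query bounds for principal component analysis [18] and in pointer chasing [19]. The dead-zone function used for general costs follows [20]. The main new step is Lemma 3, which shows that a short message about a Gaussian matrix says little about its product with a nearly unknown vector.

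*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\gamma$ for the standard Gaussian law on $\mathbb R^d$. The symbols $H$, $I$, $\mathrm{KL}$ and $W_2$ denote entropy, mutual information, relative entropy (all in nats) and the quadratic Wasserstein distance. The identity matrix is $\mathbf I$, and $P_{a\mid b}$ is the conditional law of $a$ given $b$.

## II. Problem Formulation

We consider $n\ge2$ agents that compute at times $t=0,\dots,T$ and communicate once between consecutive times.

*1) Communication schedule:* In round $t\in\{1,\dots,T\}$, agent $i$ hears the agents in a set $\mathcal N_i^t$ that contains $i$. These sets are fixed and known to all agents. A pair $e=(i,t)$ is an *event*. The causal order $\preceq$ is generated by $(j,t-1)\preceq(i,t)$ for $j\in\mathcal N_i^t$.

*2) Local costs:* Fix $0<\mu<L$ and let $\kappa=L/\mu$. The class $\mathcal F$ consists of the $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. Its subclass $\mathcal Q$ consists of the quadratics
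$$f_i(x)=\tfrac12\langle x,A_ix\rangle-\langle b_i,x\rangle,\qquad \mu\mathbf I\preceq A_i\preceq L\mathbf I .$$
Let $x^\star$ minimize $\sum_if_i$ and put $g_i=\nabla f_i(x^\star)$, so that $\sum_ig_i=0$.

*3) Protocols:* At each time $t<T$, agent $i$ broadcasts a string $M_{i,t}$ of $\lfloor B\rfloor$ bits. At time $T$ it outputs $\hat x_i\in\mathbb R^d$. Strings and outputs are arbitrary measurable functions of $f_i$, the strings received so far, and a shared random seed. Messages that differ between neighbors are covered by concatenating them.

**Assumption 1.** The instance satisfies
$$R^2:=\|x^\star\|^2+\frac1{n\mu L}\sum_{i=1}^n\|g_i\|^2\le1 .$$

This assumption fixes the scale of the solution and of the local gradients. For $\mathcal C\in\{\mathcal Q,\mathcal F\}$, the minimax risk is
$$\mathcal E_{\mathcal C}(d,B)=\inf_{\text{protocols}}\ \sup_{f_i\in\mathcal C,\ R\le1}\ \mathbb E\Big[\frac1n\sum_{i=1}^n\|\hat x_i-x^\star\|^2\Big].$$

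**Assumption 2.** For all agents $i,j$, we have $(j,0)\preceq(i,T)$.

Assumption 2 is used only to show that the bandwidth thresholds are sharp.

## III. Algorithm Design

### A. Krylov spaces of a network

For quadratic costs, gradient evaluations give $b_i=-\nabla f_i(0)$ and $A_iz=\nabla f_i(z)-\nabla f_i(0)$. The vectors that can be built in this way are described by the formal words
$$\mathcal W_{i,0}=\{A_i^kb_i:k\ge0\},\qquad 
\mathcal W_{i,t}=\{A_i^k\omega:\ k\ge0,\ \omega\in\mathcal W_{j,t-1},\ j\in\mathcal N_i^t\}.$$
For a given instance, the *Krylov space* $K_e$ is the closed span of the values of the words in $\mathcal W_e$. These spaces form the smallest family of closed subspaces satisfying
$$b_i\in K_{i,0},\qquad A_iK_{i,t}\subseteq K_{i,t},\qquad K_{e'}\subseteq K_e\ \text{ for } e'\preceq e. \tag{1}$$
The *Krylov error* of the instance is
$$\mathcal D=\frac1n\sum_i\operatorname{dist}(x^\star,K_{i,T})^2 .$$
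These definitions also apply to quadratics on a separable real Hilbert space.

### B. Linear local training

A *linear method* outputs $\hat x_i=\sum_{\omega\in\mathcal W_{i,T}}c_{i,\omega}\,\omega$. The real coefficients $c_{i,\omega}$ are finitely supported, and they depend neither on the instance nor on $d$. Define
$$\Phi=\inf_{c}\ \sup_{d}\ \sup_{f_i\in\mathcal Q,\ R\le1}\ \frac1n\sum_i\|\hat x_i-x^\star\|^2\ \in[0,1]. \tag{2}$$
Algorithm 1 implements a linear method with finite messages.

**Algorithm 1: Quantized linear local training**

*Input:* number of local steps $\tau$, coefficients $c$, resolution $\epsilon$.

1. Each agent $i$ starts with the list $(b_i)$.
2. For $t=0,\dots,T$, each agent $i$ does the following.
   - *Local training:* Replace every vector $z$ in the list by $z,A_iz,\dots,A_i^\tau z$.
   - *Communication:* If $t<T$, round every vector to accuracy $\epsilon$ and broadcast the list. The new list is the concatenation of the lists of the agents in $\mathcal N_i^{t+1}$.
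3. Output the combination of the final list with coefficients $c_{i,\omega}$.

## IV. Complexity Analysis and Discussion

The first result determines the minimax risk for quadratic costs.

**Theorem 1.** *Fix a schedule, $0<\mu<L$ and $\delta>0$. There are constants $\beta,\Gamma>0$, independent of $d$, with the following properties.*

1. *$\mathcal E_{\mathcal Q}(d,\Gamma d)\le\Phi+\delta$ for all $d$. This is achieved by Algorithm 1 with $\tau$ independent of $d$.*
2. *$\mathcal E_{\mathcal Q}(d,\beta d^2)\ge\Phi-\delta$ for all $d\ge1/\beta$.*
3. *Under Assumption 2, $\mathcal E_{\mathcal Q}(d,\Gamma d^2)\le\delta$ for all $d$.*

*In particular, if $B_d/d\to\infty$ and $B_d/d^2\to0$, then*
$$\lim_{d\to\infty}\mathcal E_{\mathcal Q}(d,B_d)=\Phi .$$

For general costs, much longer messages are still insufficient.

**Theorem 2.** *Fix a schedule, $0<\mu<L$ and $\delta>0$. There are $\beta,\Gamma>0$ such that*
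$$\mathcal E_{\mathcal F}(d,e^{\beta d})\ge\Phi-\delta\qquad\text{for all } d\ge1/\beta .$$
*Under Assumption 2, $\mathcal E_{\mathcal F}(d,e^{\Gamma d})\le\delta$ for all $d$.*

*Proof.* Both theorems are proved in Appendices A–E. ∎

### A. Discussion

*a) Role of the bandwidth:* Corollary 1 below shows that $\Phi>0$ for every schedule. For quadratic costs, the limiting risk is thus a positive constant throughout the range $d\ll B\ll d^2$. Hessian sketches of size $o(d^2)$ bring no worst-case gain.

*b) Idea of the proof:* Lemma 1 shows that $\Phi$ is the worst Krylov error. We embed a nearly worst instance at random in $\mathbb R^d$. Each eigenvector of each local Hessian is then hidden in a large Gaussian matrix, as the product of that matrix with a secret vector. The added directions barely move the solution (Lemma 2). An agent cannot describe a hidden eigenvector before it learns about the secret (Lemma 3). It can learn about the secret only through information leaked by earlier messages (Lemma 4). By induction, every message leaks only $o(d)$ nats about directions outside its Krylov space.

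*c) Scope:* The schedule is fixed before $d$ grows, and the constants $\beta$, $\Gamma$ and $\tau$ are not optimized. The induction loses a constant factor per round, so the dimension it requires is at least exponential in $T$. For the class $\mathcal F$ we prove the lower bound $\Phi$, but we do not claim that it is attained.

*d) Comparison with [7]:* Theorem 1 extends the quadratic bandwidth barrier from one round to any fixed number of rounds. By Lemma 1, it also makes unconditional every lower bound on $\mathcal D$ proved with quadratics in our class. Hessians with spectrum in $[\mu,\mu+\zeta]$ differ by at most $\zeta$ in norm. The lower bounds therefore hold under $\zeta$-Hessian similarity as well, with $\kappa=1+\zeta/\mu$.

## V. Examples

We first apply the theorems to the chain instance of [5], [7].

**Corollary 1.** *Suppose that two disjoint groups contain $\alpha n/2\ge1$ agents each, and that information needs at least $\Delta\ge1$ rounds to pass from either group to the other. Then*
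$$\Phi\ge\tfrac12\,q^{2\lfloor T/\Delta\rfloor+3},\qquad q=\frac{\sqrt{1+\alpha(\kappa-1)}-1}{\sqrt{1+\alpha(\kappa-1)}+1}.$$

*Proof.* Work in $\ell^2$ with coordinates $x_1,x_2,\dots$, and set $x_0=1$. Every agent holds $\frac\mu2\|x\|^2$. The first group also holds the links $\frac{L-\mu}4(x_k-x_{k+1})^2$ for even $k\ge0$, and the second group holds them for odd $k$. All Hessians have spectrum in $[\mu,L]$.

Since $(1-q)^2/q=4\mu/(\alpha(L-\mu))$, the minimizer is $x_k^\star=q^k$. Using $\sum_ig_i=0$, we get
$$\frac1n\sum_i\|g_i\|^2\le\frac1n\sum_i\|g_i-\mu x^\star\|^2\le\frac{\alpha(L-\mu)^2(1-q)^2}{4q^2}\|x^\star\|^2\le\frac{\mu L}{q}\|x^\star\|^2 .$$
Hence $R^2\le2\|x^\star\|^2/q$.

At time $0$ only coordinate $1$ is reached, and only by the first group. The largest reached index can grow from $k$ to $k+1$ only at an agent holding link $k$. Successive increases thus alternate between the groups, and each takes at least $\Delta$ rounds. So every $K_{i,T}$ is supported on the first $1+\lfloor T/\Delta\rfloor$ coordinates, which gives $\mathcal D\ge q^{2\lfloor T/\Delta\rfloor+2}\|x^\star\|^2$. Rescale to $R=1$ and apply Lemma 1. ∎

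On a path with $n\ge3$ agents, take the first and last $\lfloor n/3\rfloor$ agents as the two groups. For $\kappa\ge2$ and small $\varepsilon$, every protocol covered by the lower bounds then needs $\Omega(n\sqrt\kappa\ln(1/\varepsilon))$ rounds. The path Laplacian has $\chi=\Theta(n^2)$, so this matches the rates in [5], [6].

For two agents, the rate can be identified exactly in both classes.

**Corollary 2.** *Let two agents communicate in every round, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $B_d/d\to\infty$. Assume $B_d=o(d^2)$ if $\mathcal C=\mathcal Q$, and $\ln B_d=o(d)$ if $\mathcal C=\mathcal F$. Then*
$$\tfrac12q^{2T+3}\le\liminf_{d\to\infty}\mathcal E_{\mathcal C}(d,B_d)\le\limsup_{d\to\infty}\mathcal E_{\mathcal C}(d,B_d)\le q^{2T}.$$

*Proof.* The lower bound follows from the theorems and Corollary 1 with $\alpha=\Delta=1$.

For the upper bound, put $\eta=1/\sqrt{\mu L}$ and run Peaceman–Rachford splitting:
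$$z_i^0=0,\qquad x_i^t=\operatorname{prox}_{\eta f_i}(z_i^t),\qquad z_{3-i}^{t+1}=2x_i^t-z_i^t .$$
For $f_i\in\mathcal F$, the map $2\operatorname{prox}_{\eta f_i}-\mathbf I$ is $q$-Lipschitz [21]. The fixed point $z_i^\star=x^\star+\eta g_i$ satisfies $\frac12\sum_i\|z_i^\star\|^2=R^2$. Proximal maps are nonexpansive, so the outputs $x_i^T$ have risk at most $q^{2T}$. By (F1) below, rounding the messages to any fixed accuracy takes $O(d)$ bits. ∎

## VI. Concluding Remarks

We determined the high-dimensional minimax error of decentralized quadratic optimization with unlimited local computation. It equals the error of linear local training until messages are long enough to carry a Hessian. For general costs, the lower bound persists up to exponentially long messages.

Three questions remain. First, one may seek exact results when $T$ grows polynomially with $d$. Second, the exact finite-horizon risk for $\mathcal F$ is not determined here. Finally, our results do not describe the trade-off between rounds and accuracy when each message has a small fixed number of bits per coordinate.

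## Appendix A: Standard Facts

We use the chain rule, data processing and the joint convexity of relative entropy [22], together with the following facts.

- **(F1)** Every subset of a ball of radius $r$ in an $m$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2r/\epsilon)^m$.
- **(F2)** (Donsker–Varadhan) $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\varphi$.
- **(F3)** (Talagrand [23]) $W_2(P,\gamma)^2\le2\,\mathrm{KL}(P\|\gamma)$.
- **(F4)** (Rate distortion [22]) If $g\sim\gamma$ and $\hat g$ is a function of $S$, then $\mathbb E\|g-\hat g\|^2\ge d\,e^{-2I(g;S)/d}$.
- **(F5)** ([24]) A standard Gaussian $d\times N$ matrix $X$ satisfies $\mathbb P(\|X\|>\sqrt d+\sqrt N+s)\le e^{-s^2/2}$. A vector $g\sim\gamma$ satisfies $\mathbb P(\|g\|>\sqrt d+s)\le e^{-s^2/2}$.
- **(F6)** (Fan [25]) Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $\varphi(x,y)$ is continuous and concave in $x$ and convex in $y$, then $\inf_y\sup_x\varphi=\sup_x\inf_y\varphi$.

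## Appendix B: The Worst Krylov Error

**Lemma 1.** *The number $\Phi$ is the supremum of $\mathcal D$ over quadratic instances with $R\le1$ on separable Hilbert spaces. The supremum over finite-dimensional instances is the same.*

*Proof.* *Reduction to finite dimension.* Take an instance on a Hilbert space, and let $P_e$ be the orthogonal projection onto $K_e$. Define
$$G_e=\operatorname{span}\{P_{j,s}x^\star,\ P_{j,s}g_j:\ (j,s)\preceq e\}\subseteq K_e .$$
Let $\mathcal H_0$ be the finite-dimensional span of all the $G_e$, all the $g_i$ and $x^\star$.

Fix $i$. Put $Q_0=P_{i,0}$, $Q_t=P_{i,t}-P_{i,t-1}$ for $1\le t\le T$, and $Q_{T+1}=\mathbf I-P_{i,T}$. By (1), these are mutually orthogonal projections that commute with $A_i$. Let $r_t=Q_t(g_i-\mu x^\star)\in\mathcal H_0$.

For $t\ge1$ we have $Q_tb_i=0$, so $r_t=(A_i-\mu\mathbf I)Q_tx^\star$. This gives $\|r_t\|^2\le(L-\mu)\langle r_t,x^\star\rangle$. On $\mathcal H_0$ define
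$$A_i'=\mu\mathbf I+\sum_{t\ge1,\ r_t\ne0}\frac{r_tr_t^\top}{\langle r_t,x^\star\rangle},\qquad b_i'=-r_0 .$$
The $r_t$ are orthogonal, so $\mu\mathbf I\preceq A_i'\preceq L\mathbf I$. Also $A_i'x^\star-b_i'=g_i$, so $x^\star$ and $R$ are unchanged.

The space $G_{i,t}$ contains $r_0,\dots,r_t$ and is orthogonal to $r_s$ for $s>t$. Hence the family $(G_e)$ satisfies (1) for the new instance. The new Krylov spaces therefore lie in $G_e\subseteq K_e$, and $\mathcal D$ does not decrease.

The two suprema thus have a common value $\mathcal D^\star$. A linear method outputs a point of $K_{i,T}$, so $\mathcal D^\star\le\Phi$.

*Minimax step.* Consider the countable set of all formal words in $A_1,\dots,A_n$ applied to one of $x^\star,b_1,\dots,b_n$. Let $\mathcal X$ be the set of Gram kernels of these words, over all Hilbert-space instances with $R\le1$, with the product topology.

The set $\mathcal X$ is convex. Indeed, take the direct sum of two instances, with their vectors scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$. Each entry of the kernel is bounded on $\mathcal X$, because
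$$\|x^\star\|\le1,\qquad\|b_i\|=\|A_ix^\star-g_i\|\le L+\sqrt{n\mu L}. \tag{3}$$

The set $\mathcal X$ is also closed. A pointwise limit defines a positive semidefinite form on finite combinations $z,z'$ of words, and it inherits the relations
$$\langle A_iz,z'\rangle=\langle z,A_iz'\rangle,\qquad\langle z,A_iz\rangle\ge\mu\|z\|^2,\qquad\|A_iz\|\le L\|z\|,$$
as well as $\|\sum_i(A_ix^\star-b_i)\|=0$ and $R\le1$. Taking the quotient by null vectors and completing gives an instance with this kernel. Hence $\mathcal X$ is compact.

The squared error of a linear method is continuous and linear in the kernel, and convex in $c$. Its infimum over $c$ is $\mathcal D$. Therefore (F6) gives $\Phi\le\mathcal D^\star$. ∎

## Appendix C: The Lifted Instance

Fix a quadratic *base instance* $(A_i,b_i)$ on $\mathbb R^h$ with $R<1$. From now on, $x^\star$, $g_i$, $K_e$ and the projections $P_e$ refer to this instance.

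By (1), $A_i$ has an orthonormal eigenbasis $\phi_{i,1},\dots,\phi_{i,h}$ such that each $K_{i,t}$ is spanned by a subset of it. Write
$$A_i=\mu\mathbf I+(L-\mu)\sum_{a=1}^h\theta_{i,a}\phi_{i,a}\phi_{i,a}^\top,\qquad\theta_{i,a}\in[0,1].$$

Fix $\sigma\in(0,1)$ and put $\rho=\sqrt{1-\sigma^2}$. We use one of two designs. Each consists of an integer $N$, a law $\nu$ on unit vectors of $\mathbb R^N$, and a convex function $\psi$.

| Design | $N$ | $\nu$ | $\psi(s)$ |
|---|---|---|---|
| $\mathcal Q$ | $\lfloor\sigma^2d\rfloor$ | Uniform on the sphere | $\frac12s^2$ |
| $\mathcal F$ | $\lfloor e^{\sigma^2d/16}\rfloor$ | Uniform on the standard basis | $\frac12(\lvert s\rvert-\sigma)_+^2$ |

Draw independent standard Gaussian matrices $V\in\mathbb R^{d\times h}$ and $Z_{i,a}\in\mathbb R^{d\times N}$, and independent *secrets* $u_{i,a}\sim\nu$. For each pair $(i,a)$, whose indices we omit, define
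$$y=V\phi,\qquad X=Z(\mathbf I-uu^\top)+(\rho y+\sigma Zu)u^\top,\qquad w=\sigma y-\rho Zu. \tag{4}$$
Given $u$, the pair $(Xu,w)$ is an orthogonal transformation of the independent Gaussian vectors $(y,Zu)$. It is also independent of $Z(\mathbf I-uu^\top)$. Consequently,
$$X,\ u,\ w\text{ are independent},\qquad X,\ w\text{ are standard Gaussian},\qquad y=\rho Xu+\sigma w. \tag{5}$$
For fixed $i$, the triples $(X_{i,a},u_{i,a},w_{i,a})$ are independent over $a$, since the $\phi_{i,a}$ are orthonormal.

Let $\bar V=V/\sqrt d$ and $\lambda_{i,a}=\theta_{i,a}/(1-\theta_{i,a}+\sqrt\sigma)\le\sigma^{-1/2}$. The lifted cost of agent $i$ is
$$F_i(x)=\frac\mu2\|x\|^2-\langle\bar Vb_i,x\rangle+(L-\mu)\min_p\Big\{\frac12\|x-p\|^2+\Psi_i(p)\Big\},$$
where
$$\Psi_i(p)=\sum_{a=1}^h\lambda_{i,a}\sum_{l=1}^N\psi\big((X_{i,a}^\top p)_l/\sqrt d\big).$$
The minimum is a Moreau envelope. It is convex and $1$-smooth, with gradient $x-\operatorname{prox}_{\Psi_i}(x)$. Hence $F_i\in\mathcal F$ always, and $F_i\in\mathcal Q$ in design $\mathcal Q$. The cost $F_i$ is determined by $Vb_i$ and $X_{i,1},\dots,X_{i,h}$.

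Below, limits are taken as $d\to\infty$ with $\sigma$ fixed. The constants in $O(\sigma)$ and $O(\sqrt\sigma)$ depend only on the base instance, $\mu$ and $L$.

**Lemma 2.** *Let $x^\circ=\bar Vx^\star$. With probability tending to one, the lifted instance has minimizer $x^\circ+O(\sqrt\sigma)$ and its radius, as defined in Assumption 1, is $R+O(\sqrt\sigma)$.*

*Proof.* Every estimate below holds with probability tending to one. We have $\bar V^\top\bar V\to\mathbf I$. Fix $i$ and put
$$p_0=\sum_a\frac{\langle\phi_a,x^\star\rangle}{1+\lambda_a}\phi_a,\qquad p=\bar Vp_0 .$$
Then $\|p_0\|\le1$ and $\|p\|\le2$. We claim that for each $a$, with $\psi'$ applied entrywise,
$$d^{-1/2}X\psi'(X^\top p/\sqrt d)=\langle\phi,p_0\rangle\bar V\phi+O(\sigma). \tag{6}$$
In both designs, (4) gives $Xu/\sqrt d=\bar V\phi+O(\sigma)$.

In design $\mathcal Q$,
$$\frac{X^\top p}{\sqrt d}=\frac{Z^\top p}{\sqrt d}+u\,\frac{\langle\rho y+(\sigma-1)Zu,\ p\rangle}{\sqrt d}.$$
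Since $Z$ is independent of $(V,u)$, the first term has norm $\sigma\|p_0\|+o(1)$, and $\langle Zu,p\rangle/\sqrt d=o(1)$. So the whole expression is $\langle\phi,p_0\rangle u+O(\sigma)$. By (F5), $\|X\|\le3\sqrt d$, and (6) follows.

In design $\mathcal F$, the columns of $X$ other than $Xu$ are columns of $Z$. Given $(V,u)$, their entries in $X^\top p/\sqrt d$ are centered Gaussians of variance at most $4/d$. They all lie in $[-\sigma,\sigma]$, where $\psi'=0$, except with probability at most $2Ne^{-\sigma^2d/8}\to0$. The remaining entry is $\langle\phi,p_0\rangle+O(\sigma)$. Since $|\psi'(s)-s|\le\sigma$, (6) follows again.

Multiplying (6) by $\lambda_a$ and summing gives $p+\nabla\Psi_i(p)=x^\circ+O(\sqrt\sigma)$. The proximal map is nonexpansive and sends $p+\nabla\Psi_i(p)$ to $p$. Hence $\operatorname{prox}_{\Psi_i}(x^\circ)=p+O(\sqrt\sigma)$. Since $\lambda_a/(1+\lambda_a)=\theta_a/(1+\sqrt\sigma)$, we obtain
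$$\nabla F_i(x^\circ)=\bar V(A_ix^\star-b_i)+O(\sqrt\sigma)=\bar Vg_i+O(\sqrt\sigma).$$
The average of these gradients is $O(\sqrt\sigma)$, so strong convexity gives the claim on the minimizer. Smoothness and $\bar V^\top\bar V\to\mathbf I$ give the claim on the radius. ∎

## Appendix D: Information Leakage

We first consider a single hidden vector.

**Lemma 3.** *Let $X,u,w,y$ satisfy (5) with $u\sim\nu$. Let $S$ be a random variable with*
$$I(u,w;X,S)\le J,\qquad I(X;S)\le C,$$
*where $J=o(d)$ and $C\ge1$. Assume $C=o(d^2)$ in design $\mathcal Q$, and $\ln C=o(d)$ in design $\mathcal F$. Then $I(y;S)=o(d)$.*

*Proof.* *Step 1: Copies of the secret.* Take $k=\lceil\sqrt C\rceil$ in design $\mathcal Q$ and $k=\lceil C\rceil$ in design $\mathcal F$. Then $C/k=o(d)$, and $k<N$ for large $d$.

Given $(X,S)$, draw $u_1,\dots,u_k$ independently from $P_{u\mid X,S}$. Each triple $(X,S,u_j)$ has the law of $(X,S,u)$. Moreover,
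$$I(X;S,u_1,\dots,u_k)\le C+\mathbb E\,\mathrm{KL}\big(P_{u\mid X,S}^{\otimes k}\,\|\,\nu^{\otimes k}\big)\le C+kJ. \tag{7}$$

Apply the Gram–Schmidt procedure to $u_1,\dots,u_k$ to obtain orthonormal vectors $\bar u_1,\dots,\bar u_k$. If $u_j$ lies in the span of $\bar u_1,\dots,\bar u_{j-1}$, let $\bar u_j$ be a unit vector orthogonal to that span, chosen by a fixed rule. In design $\mathcal F$, choose the first unused basis vector.

For a fixed orthonormal frame, the map $X\mapsto(X\bar u_j)_{j\le k}$ sends the standard Gaussian law to $\gamma^{\otimes k}$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. By data processing and (7),
$$\sum_{j=1}^k\mathbb E\,\mathrm{KL}\big(P_{X\bar u_j\mid S,u_1,\dots,u_k}\,\|\,\gamma\big)\le C+kJ .$$
By convexity, dropping the conditioning on $u_1,\dots,u_k$ does not increase any term. By (F3), some index $j$ therefore satisfies
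$$\mathbb E\,W_2(P_{X\bar u_j\mid S},\gamma)^2\le2(C/k+J)=o(d). \tag{8}$$

*Step 2: Orthogonalization changes little.* Let $Q$ be the projection onto the span of $\bar u_1,\dots,\bar u_{j-1}$. Then
$$\|u_j-\bar u_j\|^2=2-2\sqrt{1-\|Qu_j\|^2}\le2\|Qu_j\|^2 .$$
Given $(X,S,u_1,\dots,u_{j-1})$, the projection $Q$ is fixed and $u_j$ has law $P_{u\mid X,S}$. We apply (F2) conditionally, with reference law $\nu$.

In design $\mathcal Q$, write a standard Gaussian vector in $\mathbb R^N$ as $g=\|g\|u'$, where $u'\sim\nu$ is independent of $\|g\|$. Jensen's inequality gives
$$\mathbb E\,e^{N\|Qu'\|^2/4}\le\mathbb E\,e^{\|Qg\|^2/4}\le2^{k/2}.$$
Hence $\mathbb E\|Qu_j\|^2\le4(J+k)/N=o(1)$.

In design $\mathcal F$, $\|Qu'\|^2$ is the indicator of an event of $\nu$-probability at most $k/N$. Taking $\varphi(u')=\ln(N/k)\|Qu'\|^2$ in (F2) gives
$$\mathbb E\|Qu_j\|^2\le\frac{J+\ln2}{\ln(N/k)}=o(1).$$

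Let $m(X)$ be $\|X\|^2$ in design $\mathcal Q$, and the largest squared column norm of $X$ in design $\mathcal F$. In both cases $\|X(u_j-\bar u_j)\|^2\le4m(X)\|Qu_j\|^2$. Also $\mathbb E(m(X)-9d)_+=o(1)$, by (F5) and, in design $\mathcal F$, a union bound. It follows that
$$\mathbb E\|Xu_j-X\bar u_j\|^2\le36\,d\,\mathbb E\|Qu_j\|^2+o(1)=o(d).$$
Together with (8) and the triangle inequality, this gives
$$\mathbb E\,W_2(P_{Xu\mid S},\gamma)^2=o(d). \tag{9}$$

*Step 3: From transport to information.* By (9), we can draw a vector $g$ from a kernel that depends only on $(Xu,S)$, such that $P_{g\mid S}=\gamma$ and $\mathbb E\|Xu-g\|^2=o(d)$.

Write $\gamma_z=\mathcal N(\rho z,\sigma^2\mathbf I)$. Given $S$, the average of $\gamma_g$ is $\gamma$, and the average of $P_{y\mid X,u,S}$ is $P_{y\mid S}$. Joint convexity gives
$$I(y;S)=\mathbb E\,\mathrm{KL}(P_{y\mid S}\|\gamma)\le\mathbb E\,\mathrm{KL}(P_{y\mid X,u,S}\|\gamma_g).$$
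For any law $P$, applying (F2) to $\varphi=\ln(d\gamma_z/d\gamma_{z'})$ with reference law $\gamma_z$ gives
$$\mathrm{KL}(P\|\gamma_{z'})\le2\,\mathrm{KL}(P\|\gamma_z)+\|z-z'\|^2/\sigma^2 .$$
Take $z=Xu$ and $z'=g$. By (5),
$$\mathbb E\,\mathrm{KL}(P_{y\mid X,u,S}\|\gamma_{Xu})=I(w;X,u,S)=I(w;X,S\mid u)\le J .$$
Therefore $I(y;S)\le2J+\sigma^{-2}\,\mathbb E\|Xu-g\|^2=o(d)$. ∎

We now run a deterministic protocol on the lifted instance. We let every event $e$, including those at time $T$, produce a string $M_e$ of fixed length. Let $\Pi_e=(M_{e'})_{e'\prec e}$ be the strings in the strict causal past of $e$. Let $U_e=VP_e$ be the restriction of the embedding to $K_e$.

**Lemma 4.** *Suppose that the total length of all strings is $o(d^2)$ in design $\mathcal Q$, or $e^{o(d)}$ in design $\mathcal F$. Then, for every event $e$,*
$$\Lambda_e:=I(V;\Pi_e,M_e\mid U_e)=o(d).$$

*Proof.* We use induction on time. Fix $e=(i,t)$ and put $J=\sum_{e'\prec e}\Lambda_{e'}$. The sum has a bounded number of terms and is empty for $t=0$. So $J=o(d)$ by the induction hypothesis.

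*Step 1: Product structure.* Let $D_j=(Z_{j,a},u_{j,a})_{a\le h}$. The variables $V,D_1,\dots,D_n$ are independent, and $F_j$ is a function of $(V,D_j)$.

List the strings in $\Pi_e$ in order of time. Let $M_{e'}$, with $e'=(j,s)$, be one of them, and let $\Pi'$ be the part of the list before it. Then $\Pi'$ contains $\Pi_{e'}$, as well as the causal past of each of its own entries.

Given $V$, fixing the value of $\Pi'$ imposes a separate constraint on each $D_l$. The constraint is that agent $l$ sends its listed strings when it receives the listed ones. Hence $D_1,\dots,D_n$ remain independent given $(V,\Pi')$. The constraint on $D_j$ is the same as the one imposed by $\Pi_{e'}$, and $M_{e'}$ is a function of $(V,D_j,\Pi_{e'})$. For $j\ne i$, we conclude that
$$H(M_{e'}\mid V,D_i,\Pi')=H(M_{e'}\mid V,\Pi_{e'}). \tag{10}$$

*Step 2: Agent $i$ knows little about its secrets.* Let $\mathcal A=\{a:\phi_{i,a}\perp K_e\}$, and set
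$$\xi=(u_{i,a},w_{i,a})_{a\in\mathcal A},\qquad\Xi=(U_e,X_{i,1},\dots,X_{i,h}).$$
Both are functions of $(V,D_i)$. Knowing $U_e$ is equivalent to knowing $(y_{i,a})_{a\notin\mathcal A}$. By (5) and the independence over $a$, $\xi$ is independent of $\Xi$. Since $b_i\in K_e$, the variable $\Xi$ determines $F_i$.

Expand $I(\xi;\Pi_e\mid\Xi)$ by the chain rule along the list. A string of agent $i$ contributes zero, because it is a function of $(\Xi,\Pi')$. For a string of another agent, $K_{e'}\subseteq K_e$ shows that $\Xi$ determines $U_{e'}$. Using (10),
$$\begin{aligned}
I(\xi;M_{e'}\mid\Xi,\Pi')&\le H(M_{e'}\mid U_{e'},\Pi_{e'})-H(M_{e'}\mid V,D_i,\Pi')\\
&=I(V;M_{e'}\mid U_{e'},\Pi_{e'})\le\Lambda_{e'} .
\end{aligned}$$
Put $\Pi=(\Pi_e,M_e)$. Since $M_e$ is a function of $(\Xi,\Pi_e)$, summing these bounds gives
$$I(\xi;\Xi,\Pi)\le J. \tag{11}$$

*Step 3: Its next string leaks little.* We drop the index $i$. For $a\in\mathcal A$, let $y_{<a}$ and $\xi_{<a}$ collect the variables with smaller index in $\mathcal A$. Put $S_a=(U_e,y_{<a},\Pi)$.

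The matrix $V$ is determined by $U_e$ and $(y_a)_{a\in\mathcal A}$, and these are mutually independent. The chain rule gives
$$\Lambda_e=\sum_{a\in\mathcal A}I(y_a;S_a).$$
The matrix $X_a$ is independent of $(U_e,y_{<a})$, so $I(X_a;S_a)\le H(\Pi)$. This is at most the total length of the strings.

Next, $(X_a,S_a)$ is a function of $(\Xi,\Pi,\xi_{<a})$ by (5), and $(u_a,w_a)$ is independent of $\xi_{<a}$. Hence (11) gives
$$I(u_a,w_a;X_a,S_a)\le I(u_a,w_a;\Xi,\Pi\mid\xi_{<a})\le J .$$
Lemma 3 now shows that each of the at most $h$ terms $I(y_a;S_a)$ is $o(d)$. ∎

## Appendix E: Main Results

*Lower bounds.* Suppose that Theorem 1(2), or the lower bound of Theorem 2, fails for some $\delta>0$. Letting $\beta\to0$, we obtain protocols of risk less than $\Phi-\delta$ along a sequence $d\to\infty$. They satisfy $B=o(d^2)$ in the first case and $B=e^{o(d)}$ in the second.

By Lemma 1 and rescaling, there is a finite-dimensional base instance with $R<1$ and $\mathcal D>\Phi-\delta/2$. Lift it with the corresponding design and a small $\sigma$.

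Project each output onto the unit ball. This does not increase the error when Assumption 1 holds. Then round the output to a $\sigma$-net of that ball. By (F1), $\hat x_i$ is now encoded by a string $M_{i,T}$ of at most $\lceil d\log_2(1+2/\sigma)\rceil$ bits.

By Lemma 2, for small $\sigma$ and with probability tending to one, the lifted instance satisfies Assumption 1 and has minimizer $x^\circ+O(\sqrt\sigma)$. The complementary event contributes $o(1)$ to $\mathbb E\|\hat x_i-x^\circ\|^2$, because $\|\hat x_i\|\le1$ and $\mathbb E\|x^\circ\|^4\le3$. Thus
$$\frac1n\sum_i\mathbb E\|\hat x_i-x^\circ\|^2\le\Phi-\delta+O(\sqrt\sigma)+o(1). \tag{12}$$
For each $d$, fix a value of the shared seed for which (12) holds. The protocol is now deterministic, and Lemma 4 applies.

Let $e=(i,T)$ and $z=x^\star-P_ex^\star$, so that $x^\circ=(U_ex^\star+Vz)/\sqrt d$. If $z\ne0$, the vector $g=Vz/\|z\|$ has law $\gamma$ and is independent of $U_e$. Hence $I(g;U_e,M_e)\le\Lambda_e=o(d)$. Applying (F4) to $\hat g=(\sqrt d\,\hat x_i-U_ex^\star)/\|z\|$ gives
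$$\mathbb E\|\hat x_i-x^\circ\|^2\ge(1-o(1))\operatorname{dist}(x^\star,K_{i,T})^2 .$$
This inequality is trivial if $z=0$. Averaging over $i$ and comparing with (12), we obtain
$$\Phi-\delta/2<\mathcal D\le\Phi-\delta+O(\sqrt\sigma).$$
This is false for small $\sigma$, which proves both lower bounds.

*Upper bound with $O(d)$ bits.* By (2), some linear method has worst-case error at most $\Phi+\delta/2$. It uses finitely many words, so Algorithm 1 computes them all for some finite $\tau$.

The list lengths are independent of $d$, and by (3) the listed vectors have norms bounded independently of $d$. Rounding at resolution $\epsilon$ changes the outputs by at most a constant multiple of $\epsilon$. Choose $\epsilon$ so that the risk increases by at most $\delta/2$. By (F1), every message then has $O(d)$ bits.

*Upper bounds above the thresholds.* Under Assumption 2, the agents can forward a description of every local cost to every agent.

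For $\mathcal Q$, agent $i$ rounds $b_i$ to accuracy $\epsilon$. It rounds $A_i$ to an $\epsilon$-net, in operator norm, of the symmetric matrices with spectrum in $[\mu,L]$. By (F1) and (3), this takes $O(d^2)$ bits. The minimizer of the rounded problem is within $O(\epsilon)$ of $x^\star$.

For $\mathcal F$, each $\nabla f_i$ has norm at most $2L+\sqrt{n\mu L}$ on the unit ball. Agent $i$ describes its gradient, to accuracy $\epsilon$, at every point of a common $\epsilon$-net of that ball. This takes $e^{O(d)}$ bits. Each agent outputs the net point at which the average rounded gradient has the smallest norm. The true average gradient there has norm at most $(L+2)\epsilon$, so the point is within $(L+2)\epsilon/\mu$ of $x^\star$.

Taking $\epsilon$ small completes the proofs of Theorems 1 and 2. ∎
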